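# Depth Stabilizes Q-learning: A Logarithmic Threshold between Divergence and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning with function approximation can diverge on off-policy data. Convergence proofs for neural networks therefore modify the algorithm, or impose a condition that forces a small discount factor when the model is expressive. We prove that depth can replace both. We study plain stochastic Q-learning on a continuous state space, using a wide, randomly initialized net of standardized leaky ReLU units with all layers trained. Let $\gamma$ be the discount factor, and let $\Lambda$ measure the roughness of the transition and sampling densities. With depth $C\log(\Lambda/(1-\gamma))$ and polynomial width, the greedy policy attains the minimax rate up to a logarithm, with a constant polynomial in the horizon. With depth at most $c\log\Lambda$ and $\gamma$ near one, there is a problem in the same class on which every sufficiently wide net produces exponentially growing values and chooses the wrong action. Its optimal Q-function does not even depend on the state. The depth needed for stability is thus of order $\log\Lambda$.

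**Index Terms.** Deep Q-learning, power of depth, off-policy divergence, oracle inequality, generalization error.

## 1 Introduction

Q-learning [2] moves the predicted value of an observed action toward the observed reward plus the best predicted value at the next state. With a table, it converges under any sampling scheme that covers all states and actions. With function approximation, each update also changes the predictions that serve as targets for other states, and the iterates can diverge [3]. This interaction of approximation, bootstrapping and off-policy data is known as the deadly triad [4]. A theory of deep Q-learning has to explain how deep nets can escape it.

### 1.1 Problem formulation

Lin, Li, Tang, Wang and Zhou [1] ask why and when depth helps in Q-learning, and at what sample size. They attribute its benefit to the approximation of spatially sparse, piecewise smooth functions. Their theorems are upper bounds for exact least squares minimizers, and they grow exponentially with the horizon. They do not show that a trained deep net succeeds where a shallow one fails. We take up the same issues for the training algorithm itself.

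◇ **Question 1.** By what mechanism does depth help Q-learning?

◇ **Question 2.** On which problems is depth necessary, and how much of it?

◇ **Question 3.** What accuracy does the trained net reach from $n$ transitions?

### 1.2 Our contributions

• *Oracle inequality.* Above a logarithmic depth, the error of off-policy Q-learning is controlled at all times by the bias and variance of supervised learning of $Q^*$ (Theorem 1). The discount factor is arbitrary. No target network, projection or regularization is used.

• *Generalization error.* A net of polynomial width, trained by one pass over the data, attains the minimax rate up to a logarithm (Theorem 2). The bound includes the optimization error and is polynomial in the horizon.

• *Necessity of depth.* Below a logarithmic depth, the same algorithm fails for all sufficiently large widths (Theorem 3). For a fixed discount factor, the two depths agree up to a constant factor.

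### 1.3 Organization

Section 2 reviews earlier work. Section 3 states the oracle inequality, and Section 4 gives the properties of deep nets behind it. Section 5 establishes the depth threshold, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

The closest convergence results are those for neural Q-learning in [6], [7], [8]. Following the linear theory [5], they assume an inequality of the type
$$E f(S,A)^2\ge\gamma^2E\big(\max_a f(S,a)\big)^2$$
for the functions $f$ in the linearized model. If the model can approximate the indicator of the least sampled action, this forces $\gamma^2\le1/|\mathcal A|$. The wide-limit analysis in [9] also needs a small discount factor for infinite-horizon convergence. Theorem 1 removes this restriction for deep nets. Theorem 3 shows that some restriction is needed for shallow ones.

A second line of work changes the algorithm. Fitted iteration [1], [10], [11], [12] solves a regression problem against a frozen target. Target networks stabilize overparameterized linear models [13], and layer normalization with weight decay stabilizes temporal-difference learning [14]. Local averaging methods [15] are contractions by design. The gradient update studied here is not an averaging step.

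Achiam, Knight and Abbeel [16] proposed that the neural tangent kernel [17] governs divergence. They derived contraction conditions of diagonal-dominance type on finite state spaces, and that viewpoint is our starting point. It is also known that suitable random deep nets decorrelate their inputs and improve the conditioning of finite kernel matrices [18], [19]. On a continuum, however, the kernel operator is compact at every depth, so it is never close in norm to a tabular update. Our main new step, Lemma 3, compares the two dynamics over an infinite time interval despite this.

Locality as a benefit of depth goes back to [20]. Other depth separations concern representation, in reinforcement learning [21] and in general [22], or supervised learning [23]. For regression in the kernel regime, standard deep and shallow ReLU nets have essentially the same approximation properties [24]. Our separation occurs within the kernel regime and is caused by bootstrapping.

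## 3 Oracle Inequality for Deep Q-learning

### 3.1 RL and Q-learning

Let $\mathcal S=[0,1]^d$ with $d\ge2$, let $\mathcal A$ be finite, let $0\le\gamma<1$, and put $H=1/(1-\gamma)$. Write $z=(s,a)$. The data $(Z_t,R_t,S_t')$, $t\ge0$, are i.i.d. The pair $Z_t$ has law $\mu$ with density $p$, the reward $R_t$ lies in $[0,1]$, and $S_t'$ has density $P(\cdot|Z_t)$. The norm of $L^2(\mu)$ is $\|\cdot\|$.

Let $Q^*$ and $V^*$ be the optimal value functions. The generalization error of a learned policy is
$$\mathcal R(\hat\pi)=E\int_{\mathcal S}\big(V^*(s)-V^{\hat\pi}(s)\big)\,ds .$$

**Assumption 1.** For some $\Lambda\ge2$, we have $\Lambda^{-1}\le p\le\Lambda$ and $P\le\Lambda$. The functions $p(\cdot,a)$ and $P(s'|\cdot,a)$ are $\Lambda$-Lipschitz.

This implies $|\mathcal A|\le\Lambda$. The law $\mu$ need not be stationary for any policy, and the mean reward may be discontinuous.

Fix $\alpha\in[-1,1)$. Let $\sigma$ be the function $\max\{y,\alpha y\}$, shifted and scaled so that $E\sigma(\xi)=0$ and $E\sigma(\xi)^2=1$ for a standard Gaussian $\xi$. This is the standardization used in [19]. Put
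$$\chi_0=(E\sigma'(\xi))^2,\qquad \chi=E\sigma'(\xi)^2 .$$

**Assumption 2.** $\chi_0\,\chi^{(d-2)/2}<1$.

For $\alpha=-1$ we have $\chi_0=0$, so the assumption holds in every dimension. For the ReLU we have $\chi=2\chi_0=\pi/(\pi-1)$, so it holds for $d\le3$.

The net has $L\ge1$ hidden layers of width $m$ and one output per action:
$$x_0=x(s)=\frac{(s,1)}{|(s,1)|},\quad y_l=W_lx_{l-1},\quad x_l=\frac{\sigma(y_l)}{\sqrt m},\quad f_\theta(s,a)=\langle v_a,x_L\rangle .$$
The parameter $\theta$ collects all $W_l$ and $v_a$. Its initial value $\theta_0$ has independent standard Gaussian entries. Set $Q_\theta=(f_\theta-f_{\theta_0})/(1+\chi+\dots+\chi^L)^{1/2}$.

With deterministic step sizes $\eta_t\in(0,1]$, Q-learning is
$$\theta_{t+1}=\theta_t+\eta_t\,\delta_t(Q_{\theta_t})\,\nabla Q_{\theta_t}(Z_t),\qquad \delta_t(Q)=R_t+\gamma\max_aQ(S'_t,a)-Q(Z_t).\tag{1}$$
Gradients are computed by backpropagation, with either one-sided value for $\sigma'(0)$. The greedy policy of $Q_{\theta_t}$ is $\hat\pi_t$.

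Throughout, $c$ and $C$ are positive constants depending only on $d$ and $\alpha$, and on the smoothness $r$ where it appears. The letter $G$ denotes a quantity $(\Lambda H)^C$. All three may change from line to line.

### 3.2 Oracle inequality

Let $\phi(\rho)=E\sigma(\xi)\sigma(\xi')$ for standard Gaussians with correlation $\rho$. Then $\phi(0)=0$, $\phi(1)=1$, and
$$\phi'(\rho)=E\sigma'(\xi)\sigma'(\xi')=\chi_0+(\chi-\chi_0)\tfrac2\pi\arcsin\rho .\tag{2}$$
So $\phi$ is strictly convex on $[0,1]$, and $\chi_0<1<\chi$. With $\rho_0=\rho$ and $\rho_{l+1}=\phi(\rho_l)$, define
$$\Theta_L(\rho)=\sum_{l=0}^L\rho_l\prod_{i=l}^{L-1}\phi'(\rho_i),\qquad k_L=\Theta_L/\Theta_L(1).\tag{3}$$
The tangent kernel of the net is $k(z,z')=1_{a=a'}\,k_L(\langle x(s),x(s')\rangle)$. Write $k_z=k(\cdot,z)$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $K$ its integral operator on $L^2(\mu)$.

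Lemma 4 below shows that a wide net follows the recursion
$$Q_0=0,\qquad Q_{t+1}=Q_t+\eta_t\big(\delta_t(Q_t)+\zeta_t\big)k_{Z_t},\qquad|\zeta_t|\le\zeta .\tag{4}$$
Here $\zeta_t$ may depend on $\theta_0$ and on the data up to time $t$. The case $\zeta=0$ is the infinite-width limit. Put
$$\omega=\frac1{d+1},\quad \tau_t=\sum_{i<t}\eta_i,\quad T_{tj}=\sum_{j<i<t}\eta_i,\quad D_t=\Big\|\prod_{i<t}(I-\eta_iK)\,Q^*\Big\|^2 .$$
Thus $D_t$ is the squared error of an oracle that knows $Q^*$ and fits it by noiseless gradient descent with the same steps.

**Theorem 1.** *There is a constant $C_0$ with the following property. Under Assumptions 1 and 2, if $L\ge C_0\log(\Lambda H)$ and all $\eta_t\le e^{-C_0L}$, then (4) satisfies, for every $t$,*
$$E\|Q_t-Q^*\|^2\le e^{CL}\Big\{D_t+\sum_{j<t}\frac{\eta_j(D_j+\eta_j)}{(1+T_{tj})^{1+\omega}}+\zeta^2t^2\Big\}.\tag{5}$$
*In particular, if $\zeta=0$, $\eta_t\to0$ and $\tau_t\to\infty$, then $E\|Q_t-Q^*\|^2\to0$.*

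The weights $\eta_j(1+T_{tj})^{-1-\omega}$ have bounded sum. The right side of (5) is therefore a fading average of the oracle's bias $D_j$ and the noise level $\eta_j$. At the smallest permitted depth, $e^{CL}$ is a polynomial in $\Lambda$ and $H$.

## 4 Deep Nets in Localizing the Updates

### 4.1 Locality of deep nets

Put $h=\chi^{-L/2}$. Our first lemma says that an update at one state mainly affects states within distance $h$.

**Lemma 1.** *Let $0<u\le1$.*

(i) *There is $a_L\in[c,C]$, independent of $u$, with $|k_L(1-u)-1+a_L\sqrt u/h|\le Cu/h^2$.*

(ii) *Under Assumption 2, $0\le k_L(1-u)\le C(h^2/u)^{d'/2}$ for a constant $d'>d$.*

(iii) *The power series of $k_L$ has nonnegative coefficients. For some integer $J\le C/h^2$, the coefficient of $\rho^j$ is at least $ch^2j^{-3/2}$ whenever $j-J$ is positive and odd.*

Since $1-\langle x,x'\rangle=|x-x'|^2/2$ on the sphere, part (i) gives
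$$\|k_{(s,a)}-k_{(s',a)}\|_{\mathcal H}^2\le C|s-s'|/h .\tag{6}$$

### 4.2 Capacity and approximation capability

For a finite interval $\mathcal I$ of time indices, write $T=\sum_{i\in\mathcal I}\eta_i$ and $\Pi=\prod_{i\in\mathcal I}(I-\eta_iK)$. Let $\|f\|_{\rm Lip}$ be the supremum norm of $f$ plus its Lipschitz constant in $s$.

Let $\|f\|_{(r)}$ be the largest norm of $f(\cdot,a)$ in the Besov space $B^r_{2,\infty}(\mathcal S)$. This space contains the Hölder class of order $r$. For $r=1/2$, it contains the piecewise Lipschitz functions on the cubic partitions of [1].

**Lemma 2.** *Under Assumptions 1 and 2, the following hold.*

(a) *If $0<r<(d+1)/2$, then $\|\Pi f\|\le Ge^{CL}(1+T)^{-r\omega}\|f\|_{(r)}$.*

(b) *For every $z$, $\|\Pi k_z\|^2\le Ge^{CL}(1+T)^{-1-\omega}$.*

(c) *We have $\|K\|\le Gh^d$. There are a constant $c_1\in(0,1)$ and a function $q\ge h^d/G$ with $\|q\|_{\rm Lip}\le Gh^d$ such that $\|Kf-qf\|\le Gh^{d+c_1}\|f\|_{\rm Lip}$.*

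Multiplication by $q$ is the mean update of a table. Part (c) compares it with $K$ for a single step. Summing that error over time would give a divergent bound. The next lemma shows that the total discrepancy is nevertheless small.

**Lemma 3.** *Under Assumptions 1 and 2, let $L\ge C\log(\Lambda H)$ and $\Pi^q=\prod_{i\in\mathcal I}(1-\eta_iq)$. There is a nonincreasing function $\beta$, independent of $\mathcal I$, such that*
$$\|K\Pi f-q\Pi^qf\|\le\beta(T)\|f\|_{\rm Lip},$$
$$\beta(T)\le e^{CL}(1+T)^{-1-\omega},\qquad\beta(0)+\int_0^\infty\beta\le GLh^{c_1}.$$

### 4.3 Nets of finite width

**Lemma 4.** *Let $n\ge3$, $\varrho\ge1$ and $0<\zeta\le1$. Let $S$ be a random state independent of the data and of $\theta_0$. Run (1) and (4) on the same data, taking for $\zeta_t$ the difference $\delta_t(Q_{\theta_t})-\delta_t(Q_t)$ clipped to $[-\zeta,\zeta]$. If $m\ge(e^L|\mathcal A|n\varrho/\zeta)^C$, then outside an event of probability at most $1/n$,*
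$$\sum_{t<n}\eta_t\big(|\delta_t(Q_t)|+\zeta\big)\le\varrho\quad\Longrightarrow\quad\max_{t\le n,\,a}|Q_{\theta_t}(S,a)-Q_t(S,a)|\le\zeta .$$

The clipping belongs to the analysis only. The proof adapts the linearization arguments of [25], [26] to our activation.

## 5 Power of Depth in Deep Q-learning

### 5.1 Optimal rates above the threshold

We use geometrically decaying steps, a schedule studied for least squares in [27].

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $L\ge C_0\log(\Lambda H)$. Suppose $\|Q^*\|_{(r)}\le B$, where $B\ge1$ and $1/2\le r<(d+1)/2$. For $n\ge3$, put $\nu=(\log n)/n$ and*
$$\eta_t=e^{-C_0L}\,\nu^{\frac{2r-1}{2r+d}}\,n^{-t/n}.$$
*If $m\ge(e^Ln)^C$, then algorithm (1) satisfies*
$$\mathcal R(\hat\pi_n)\le e^{CL}B\Big(\frac{\log n}n\Big)^{\frac r{2r+d}}.$$
*Conversely, every algorithm using $n$ samples has $\mathcal R\ge cn^{-r/(2r+d)}$ on some problem with $\Lambda=2$ and $\|Q^*\|_{(r)}\le CH$.*

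Under Assumption 1, $Q^*$ is the mean reward plus a Lipschitz function. Lipschitz rewards therefore give $r=1$, and piecewise Lipschitz rewards give $r=1/2$. The required depth does not grow with $n$.

### 5.2 Divergence below the threshold

**Theorem 3.** *There is a constant $\gamma_0<1$ with the following property. For $1\le L\le c\log\Lambda$ and $\gamma\in[\gamma_0,1)$, there is a two-action problem satisfying Assumption 1 with*
$$Q^*(s,1)=H-\tfrac12,\qquad Q^*(s,2)=H\qquad\text{for all }s,$$
*whose transition law does not depend on $(s,a)$. Let $S$ be a fresh draw from that law. Suppose $n\ge6$, all $\eta_t\le c/\log n$, and $m\ge(ne^{L+\tau_n})^C$. Then, with probability at least $1-2/n$,*
$$Q_{\theta_t}(S,1)-Q_{\theta_t}(S,2)\ge e^{c\tau_t}\qquad\text{for all }t\le n\text{ with }\tau_t\ge C .$$
*For each such $t$, $\mathcal R(\hat\pi_t)\ge H/4$.*

The construction places a version of Baird's star [3] at the scale $h$. Since $Q^*$ is constant in the state, the failure cannot be blamed on approximation. At a given finite width, the theorem follows the growth until the values reach a power of $m$. It does not describe later times.

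Call a depth *stable* for $\Lambda$ if, with $\eta_t=n^{-1/2}$, we have $\lim_{n\to\infty}\limsup_{m\to\infty}\mathcal R(\hat\pi_n)=0$ on every problem satisfying Assumption 1.

**Corollary 1.** *Under Assumption 2, let $\gamma\in[\gamma_0,1)$. Every depth $L\ge C_0\log(\Lambda H)$ is stable, and no depth $L\le c\log\Lambda$ is stable.*

The threshold comes from bootstrapping. When $\gamma=0$, the feedback term $g_t$ in the proof of Theorem 1 vanishes. Theorems 1 and 2 then hold at every depth, with $\Lambda e^L$ in place of $e^L$.

## 6 Conclusion

◇ **Answer to Question 1.** Each layer shrinks the range of an update by a constant factor. Once this range is small compared with the scale of the transition and sampling densities, bootstrapping errors contract as they do in a table, while the net still generalizes.

◇ **Answer to Question 2.** Depth is needed for off-policy learning with a discount factor near one. For the nets considered here and a fixed such factor, the necessary and sufficient depth has order $\log\Lambda$.

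◇ **Answer to Question 3.** The error has order $n^{-r/(2r+d)}$ up to a logarithm, with a constant polynomial in the horizon. No algorithm has a better exponent on this smoothness class.

These results concern wide nets near a Gaussian initialization, with independent samples and bounded transition densities. The degrees of the polynomials depend on $d$. Theorem 3 does not exclude stabilizing a shallow model by a target network or by hand-built local features. Deterministic dynamics, adaptive exploration and feature learning are not covered.

## Appendix: Proofs

Since all steps are at most one, any nonincreasing $F\ge0$ satisfies
$$\sum_{i\in\mathcal I}\eta_iF\Big(\sum_{j\in\mathcal I,\,j<i}\eta_j\Big)\le F(0)+\int_0^TF ,\tag{7}$$
and the same holds with the order of time reversed. Since $0\preceq K\preceq I$, spectral calculus gives
$$\|\Pi\|\le1,\qquad\|K\Pi\|\le\frac2{1+T},\qquad\|\Pi f\|^2\le\frac{2\|f\|_{\mathcal H}^2}{1+T}.\tag{8}$$
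The last bound uses that $f=K^{1/2}g$ in $L^2(\mu)$ for some $g$ with $\|g\|\le\|f\|_{\mathcal H}$.

### A. Proof of Lemma 1

(i) Put $u_l=1-\rho_l$, with $u_0=u$. By (2), $\phi'(1-u)=\chi(1-a\sqrt u+O(u))$ for a constant $a>0$. Integration gives $u_{l+1}=\chi u_l(1-O(\sqrt{u_l}))$ and $u_l\le\chi^lu$. Summing a geometric series, we obtain
$$\sqrt{u_l}=\sqrt{\chi^lu}+O(\chi^lu)\qquad\text{when }\chi^lu\le c.\tag{9}$$
For $u\le ch^2$, the $l$th term of (3) is therefore
$$\chi^{L-l}\Big(1-a\sqrt u\sum_{i=l}^{L-1}\chi^{i/2}+O(u/h^2)\Big).$$
Every inner sum is at most $C/h$, and the one with $l=0$ is at least $c/h$. As $\Theta_L(1)\asymp\chi^L$, this proves (i) for $u\le ch^2$. For larger $u$, it holds after enlarging $C$.

(ii) Choose $\bar\chi\in(\chi_0,1)$ with $\bar\chi/\chi<\chi^{-d/2}$, and $\rho_*>0$ with $\phi'(\rho_*)\le\bar\chi$. By (9), and because $\phi(\rho)<\rho$ on $(0,1)$, we have $\rho_{l_0}\le\rho_*$ for some $l_0$ with $\chi^{l_0}\le C/u$. If $L\le l_0$, the claim follows from $k_L\le1$.

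For $l>l_0$,
$$\Theta_l=\phi'(\rho_{l-1})\Theta_{l-1}+\rho_l\le\bar\chi\,\Theta_{l-1}+\bar\chi^{\,l-l_0}.$$
Also $\Theta_{l_0}\le C\chi^{l_0}$. Hence, for some $d'>d$,
$$k_L\le C(1+L-l_0)(\bar\chi/\chi)^{L-l_0}\le C\chi^{-d'(L-l_0)/2}\le C(h^2/u)^{d'/2}.$$

(iii) The series of $\phi$ and $\phi'$ have nonnegative coefficients, and hence so does every term of (3). The term $l=0$ is $\phi'(\rho)g(\rho)$, where $g(\rho)=\rho\prod_{i=1}^{L-1}\phi'(\rho_i)$.

The expansion in (i) gives $g(1-ch^2)\ge\frac34g(1)$. So the coefficients of $g$ of degree at most $C/h^2$ sum to at least $g(1)/2$. One of them, of degree $J$, is at least $ch^2\chi^{L}$. The claim follows because the coefficient of $\rho^j$ in $\arcsin\rho$ is at least $cj^{-3/2}$ for odd $j$. ∎

### B. Proof of Lemma 2

(a) Fix an action. The set $\mathbb X=x(\mathcal S)$ lies in an open hemisphere. By extension, cutoff and reflection, $f(\cdot,a)$ is the restriction to $\mathbb X$ of a function $F\in B^r_{2,\infty}(\mathbb S^d)$ with parity $(-1)^{J+1}$ and norm at most $C\|f\|_{(r)}$ [28]. Let $F_N$ be its projection on spherical harmonics of degree at most $N$. Jackson's inequality [29] gives $\|F-F_N\|_{L^2(\mathbb S^d)}\le CN^{-r}\|f\|_{(r)}$.

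Let $P_i$ be the Gegenbauer polynomial with $P_i(1)=1$. Markov's polynomial inequality gives $P_i(\rho)\ge1-i^2(1-\rho)$. By the Funk–Hecke formula, if $i$ and $j$ have equal parity, the kernel $\langle x,y\rangle^j$ acts on harmonics of degree $i$ with eigenvalue
$$2\int_{\langle x,y\rangle>0}\langle x,y\rangle^jP_i(\langle x,y\rangle)\,dy\ge cj^{-d/2}-Ci^2j^{-d/2-1}.$$
All these kernels are positive semidefinite. Sum over $M\le j\le2M$ with $M=CN^2/h^2$, and use Lemma 1(iii). The eigenvalues of $k_L$ in the degrees $i\le N$ that occur in $F$ are then at least $e^{-CL}N^{-d-1}$.

Summing over dyadic blocks of degrees, the squared kernel norm of $F_N$ is at most $e^{CL}N^{d+1-2r}\|f\|_{(r)}^2$. Restriction to $\mathbb X$ does not increase it. Apply (8) to $F_N$ and to $F-F_N$, sum over actions, and take $N=\lceil(1+T)^\omega\rceil$.

(b) For $\|g\|\le1$ we have $\langle\Pi k_z,g\rangle=f(z)$, where $f=K\Pi g$. By (8), both $\|f\|$ and $\|f\|_{\mathcal H}^2$ are at most $2/(1+T)$. Use (6) and average over the states within distance $\ell\le1$ of $s$:
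$$f(z)^2\le C\Lambda\ell^{-d}\|f\|^2+C\ell h^{-1}\|f\|_{\mathcal H}^2 .$$
Take $\ell=(1+T)^{-\omega}$.

(c) Let $\kappa=\int_{\langle x,y\rangle\ge0}k_L(\langle x,y\rangle)\,dy$. By Lemma 1, $\kappa\asymp h^d$, and the region $|x-y|>\sqrt h$ contributes a fraction at most $Ch^{(d'-d)/2}$ of it. Let $\vartheta(s)$ be the surface element of the map $x(s)$, and put $q=\kappa p/\vartheta$. This function has the stated bounds. Identifying $\mathcal S$ with $\mathbb X$,
$$Kf(s,a)=\kappa^{-1}\int_{\mathbb X}k_L(\langle x(s),y\rangle)\,(qf)(y,a)\,dy .$$
Thus $K1\le\max q$, and Schur's test bounds $\|K\|$.

If the $\sqrt h$-ball about $x(s)$ lies in $\mathbb X$, then
$$|Kf-qf|(s,a)\le Gh^d\big(\sqrt h+h^{(d'-d)/2}\big)\|f\|_{\rm Lip}.$$
The remaining pairs have $\mu$-measure at most $G\sqrt h$, and the difference there is at most $Gh^d\|f\|_{\rm Lip}$. Take $c_1=\min\{1/4,(d'-d)/2\}$. ∎

### C. Proof of Lemma 3

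The depth condition gives $q\le1/2$ and $G\le e^{CL}$. Let $\|f\|_{\rm Lip}\le1$. The product rule yields
$$\|\Pi^qf\|_{\rm Lip}\le(1+Gh^dT)e^{-h^dT/G}\le Ge^{-h^dT/G}.$$
Use subscripts for the factors before and after index $i$. Telescoping gives
$$\Pi f-\Pi^qf=-\sum_{i\in\mathcal I}\eta_i\,\Pi_{>i}(K-q)\Pi^q_{<i}f .$$
By Lemma 2(c) and (7), uniformly in $\mathcal I$,
$$\|\Pi f-\Pi^qf\|\le Gh^{c_1}.\tag{10}$$

Let $\Delta=\|K\Pi f-q\Pi^qf\|$. From (10) and Lemma 2(c),
$$\Delta\le\|K\|\,\|\Pi f-\Pi^qf\|+\|(K-q)\Pi^qf\|\le Gh^{d+c_1}.\tag{11}$$

Next split $\mathcal I$ into two intervals, each of total step size at least $(T-1)/2$, so that $\Pi=\Pi''\Pi'$. Then $\|K\Pi''\|\le\min\{Gh^d,4/(1+T)\}$. Bound $\|\Pi'f\|$ by (10), and note that $\|q\Pi^qf\|\le Gh^de^{-h^dT/G}$. This gives
$$\Delta\le Gh^de^{-h^dT/G}+\frac{Gh^{c_1}}{1+T}.\tag{12}$$
Bounding $\|\Pi'f\|$ instead by Lemma 2(a) with $r=1$ gives
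$$\Delta\le e^{CL}(1+T)^{-1-\omega}.\tag{13}$$

Let $\beta$ be the minimum of these three bounds. Integrate (11) up to $T_1=Gh^{-d}\log(1/h)$, then (12) up to $T_2=e^{C'L}$, and (13) beyond $T_2$. For $C'$ large, the last integral is at most $h$. Each of the first two is at most $GLh^{c_1}$. ∎

### D. Proof of Theorem 1

*Step 1: error decomposition.* Put $e_t=Q_t-Q^*$ and
$$g_t(z)=\gamma\int P(s'|z)\big(\max_aQ_t(s',a)-V^*(s')\big)\,ds' .$$
Let $E_t$ denote expectation given $\theta_0$ and the data before time $t$. The Bellman equation gives $E_t[\delta_t(Q_t)k_{Z_t}]=K(g_t-e_t)$. Let $\xi_t$ be $\delta_t(Q_t)k_{Z_t}$ minus this mean.

For any $f$, we have $\int\max_af(s,a)^2ds\le\Lambda\|f\|^2$. Assumption 1 therefore implies
$$\|g_t\|_{\rm Lip}\le G\|e_t\|,\qquad E_t\,\delta_t(Q_t)^2\le G(1+\|e_t\|^2).\tag{14}$$

Feed the same targets to a table:
$$u_0=0,\qquad u_{t+1}=(1-\eta_tq)u_t+\eta_tq\,g_t,\qquad w_t=e_t-u_t .$$
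Let $\Pi_{tj}$ and $\Pi^q_{tj}$ be the products over $j<i<t$. Solving both recursions gives
$$w_t=-\prod_{i<t}(I-\eta_iK)Q^*+\sum_{j<t}\eta_j(K\Pi_{tj}-q\Pi^q_{tj})g_j+\sum_{j<t}\eta_j\Pi_{tj}\xi_j+\sum_{j<t}\eta_j\zeta_j\Pi_{tj}k_{Z_j}.\tag{15}$$

*Step 2: two coupled inequalities.* For nonnegative arrays indexed by $j<t$ and for sequences $Y$, define
$$(\mathsf a*Y)_t=\sum_{j<t}\mathsf a_{tj}\eta_jY_j,\qquad(\mathsf a*\mathsf a')_{tj}=\sum_{j<i<t}\mathsf a_{ti}\eta_i\mathsf a'_{ij}.$$
Put $Y_t=E\|e_t\|^2$, $X_t=E\|w_t\|^2$, $\beta_{tj}=\beta(T_{tj})$ and $\psi_{tj}=(1+T_{tj})^{-1-\omega}$.

Since $|g_t|\le\gamma\|u_t\|_\infty+G\|w_t\|$ and $(1-\gamma)q\ge h^d/G$, the table contracts:
$$\|u_{t+1}\|_\infty\le(1-\eta_th^d/G)\|u_t\|_\infty+\eta_tGh^d\|w_t\| .$$
Iterate, and apply Cauchy–Schwarz with (7). With $\mathsf u_{tj}=Gh^de^{-h^dT_{tj}/G}$, we obtain
$$Y\le2X+2\,\mathsf u*X.\tag{16}$$

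We now bound the three sums in (15).

- By Lemma 3, (14) and Cauchy–Schwarz, the first has second moment at most $G(\beta*Y)_t$.
- The terms of the second are martingale differences. By Lemma 2(b) and (14), its second moment is at most $e^{CL}\sum_{j<t}\eta_j^2\psi_{tj}(1+Y_j)$.
- The third has norm at most $\zeta t$.

Writing $\bar\eta=\sup_t\eta_t$, we conclude that
$$X\le F+\mathsf a*Y,\qquad\mathsf a=G\beta+\bar\eta e^{CL}\psi,\qquad F_t=4D_t+e^{CL}(\psi*\eta)_t+4\zeta^2t^2.\tag{17}$$

*Step 3: closing the loop.* For $\Gamma\ge1$, define
$$\|\mathsf a\|_*=\max\Big\{\sup_t\sum_j\eta_j\mathsf a_{tj},\ \sup_j\sum_t\eta_t\mathsf a_{tj},\ \sup_{j<t}\frac{\mathsf a_{tj}}{\Gamma\psi_{tj}}\Big\}.$$
For $j<i<t$, one of $1+T_{ti}$ and $1+T_{ij}$ is at least $(1+T_{tj})/2$. Splitting the sum over $i$ accordingly shows that
$$\|\mathsf a*\mathsf a'\|_*\le8\|\mathsf a\|_*\|\mathsf a'\|_*,\qquad \psi*\psi\le C\psi .$$
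Take $\Gamma=e^{C'L}$ with $C'$ large. Then (7) and Lemma 3 give $\|\beta\|_*\le GLh^{c_1}$, $\|\mathsf u\|_*\le G$ and $\|\psi\|_*\le C$.

Substituting (16) into (17) gives $X\le F+\mathsf b*X$, where $\mathsf b=2\mathsf a+2\mathsf a*\mathsf u$. For $C_0$ large,
$$\|\mathsf b\|_*\le G\big(L\chi^{-c_1L/2}+\bar\eta e^{CL}\big)\le\tfrac1{16}.$$
The array $\mathsf r=\sum_{i\ge1}\mathsf b^{*i}$ then has $\|\mathsf r\|_*\le1/8$. Iterating the inequality gives $X\le F+\mathsf r*F$, since the iteration terminates for each $t$. By (16), $Y\le2F+G\Gamma\,\psi*F$. This is (5).

*Convergence.* Approximate $Q^*$ in $L^2(\mu)$ by Lipschitz functions and use Lemma 2(a). This shows that $D_t$ is bounded by a function of $\tau_t$ that tends to zero. In (5), the indices with $\tau_j\le\tau_t/2$ have total weight $O(\tau_t^{-\omega})$. The last assertion follows. ∎

### E. Proof of Lemma 4

We first prove the following. For fixed $z,z'$ and $1\le\varrho\le\sqrt m$, with probability at least $1-e^{CL}/m$,
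$$|\langle\nabla Q_\theta(z),\nabla Q_{\theta'}(z')\rangle-k(z,z')|\le e^{CL}\varrho^2m^{-1/7}\tag{18}$$
for all $\theta,\theta'$ within Euclidean distance $\varrho$ of $\theta_0$.

We may assume $m\ge e^{CL}$. Put $\varepsilon=(m^{-1}\log m)^{1/2}$, and use primes for vectors computed from $z'$. Each of the $O(L)$ events below fails with probability at most $C/m$. The first are $\|W_l\|\le3\sqrt m$.

*Forward pass.* Given the earlier layers, the coordinates of $(y_l,y_l')$ are i.i.d. Gaussian pairs whose covariance is the Gram matrix of $x_{l-1},x'_{l-1}$. While its diagonal stays in $[1/2,2]$, the conditional mean of the next Gram matrix is a Lipschitz function of this one. Also $\phi'$ is Hölder continuous of order $1/2$. Bernstein's inequality and induction give
$$|x_l|^2=1+O(e^{CL}\varepsilon),\qquad\langle x_l,x_l'\rangle=\rho_l+O(e^{CL}\varepsilon),$$
$$m^{-1}\langle\sigma'(y_l),\sigma'(y'_l)\rangle=\phi'(\rho_{l-1})+O(e^{CL}\sqrt\varepsilon).$$
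Moreover, at most $Cm^{2/3}$ coordinates of $y_l$ have modulus at most $m^{-1/3}$.

*Backward pass.* Put $\mathbf b_l=\partial f/\partial x_l$ and $\mathbf c_l=\partial f/\partial y_l=m^{-1/2}\sigma'(y_l)\odot\mathbf b_l$. Then $\mathbf b_L=v_a$ and $\mathbf b_l=W_{l+1}^\top\mathbf c_{l+1}$. Let $E_l$ be the projection on the span of $x_l,x_l'$.

The vector $\mathbf b_l$ is the image of the Gaussian $v_a$ under an independent matrix of norm at most $e^{CL}$. Hence $|\mathbf c_l|\le e^{CL}$, and both $\|\mathbf b_l\|_\infty$ and $|E_l\mathbf b_l|$ are at most $e^{CL}\sqrt{\log m}$.

For $l<L$, put $\widetilde W=W_{l+1}(I-E_l)+W^\circ E_l$, where $W^\circ$ is an independent copy of $W_{l+1}$. The matrix $\widetilde W$ is standard Gaussian and independent of $y_l,y_l',\mathbf c_{l+1},\mathbf c'_{l+1}$. Furthermore,
$$|\mathbf b_l-\widetilde W^\top\mathbf c_{l+1}|=|E_l\mathbf b_l-E_lW^{\circ\top}\mathbf c_{l+1}|\le e^{CL}\sqrt{\log m}.$$
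Bernstein's inequality now yields
$$\langle\mathbf c_l,\mathbf c'_l\rangle=\phi'(\rho_{l-1})\langle\mathbf c_{l+1},\mathbf c'_{l+1}\rangle+O(e^{CL}\sqrt\varepsilon).$$
For $l=L$, the same holds with $1_{a=a'}$ in place of the last inner product. The nonzero blocks of $\nabla f$ are $\mathbf c_lx_{l-1}^\top$ and $x_L$. Comparison with (3) proves (18) at $\theta=\theta'=\theta_0$.

*Perturbation.* Let $\Delta$ denote the change caused by moving $\theta$ a distance at most $\varrho$. Then
$$|\Delta y_l|\le2\varrho+4\sqrt m\,|\Delta x_{l-1}|,\qquad|\Delta x_l|\le Cm^{-1/2}|\Delta y_l| ,$$
so $|\Delta y_l|\le e^{CL}\varrho$. At most $e^{CL}\varrho^2m^{2/3}$ coordinates of $\sigma'(y_l)$ change. Therefore
$$|\Delta\mathbf c_l|\le e^{CL}\varrho\, m^{-1/6}\sqrt{\log m}+Cm^{-1/2}|\Delta\mathbf b_l|,\qquad|\Delta\mathbf b_l|\le e^{CL}\varrho+4\sqrt m\,|\Delta\mathbf c_{l+1}|,$$
with $|\Delta\mathbf b_L|\le\varrho$. By backward induction, the gradient changes by at most $e^{CL}\varrho m^{-1/7}$. This proves (18).

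*Coupling.* Condition on the data and on $S$. Apply (18), with radius $2\varrho$, to all pairs among the at most $(2n+1)|\mathcal A|$ points formed from the observed states and $S$. By the choice of $m$, with probability at least $1-1/n$ all errors in (18) are at most $\zeta/(2\varrho)$. In particular, all these gradients have norm at most 2.

Assume the left side of the implication in the lemma, and suppose that no clipping occurs before time $t$. Then $\theta_0,\dots,\theta_t$ lie in the ball of radius $2\varrho$. Along each update segment the output is piecewise polynomial, and backpropagation gives its derivative at all but finitely many points. Integrating (18) along these segments yields $|Q_{\theta_t}-Q_t|\le\zeta/2$ at all the chosen points. So no clipping occurs at time $t$, and induction finishes the proof. ∎

### F. Proof of Theorem 2

*Reduction to (4).* Couple (1) and (4) with $\zeta=n^{-2}$ and $S$ uniform. As $D_j\le H^2$, Theorem 1 gives $Y_t\le e^{CL}$ for $t\le n$. By (14) and Markov's inequality, the hypothesis in Lemma 4 holds with $\varrho=e^{CL}n^2$, except with probability $1/n$.

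The loss $V^*-V^{\hat\pi_n}$ is the expected discounted sum of the gaps $V^*(s)-Q^*(s,\hat\pi_n(s))$ along a trajectory. Each gap is at most $\min\{H,\,2\max_a|Q_{\theta_n}-Q^*|(s,a)\}$, and each state has density at most $\Lambda$. Hence, for any steps allowed in Theorem 1,
$$\mathcal R(\hat\pi_n)\le G\big(n^{-1}+\sqrt{Y_n}\big).\tag{19}$$

*Variance.* For the stated steps, $\tau_n\asymp e^{-C_0L}\nu^{-(d+1)/(2r+d)}$ and
$$\eta_j=\eta_n+(1-e^{-\nu})\sum_{j\le i<n}\eta_i\le2\nu(1+T_{nj}).$$
By (7), $(\psi*\eta)_n\le C\nu(1+\tau_n)^{1-\omega}\le C\nu^{2r/(2r+d)}$.

*Bias.* Lemma 2(a) gives $D_j\le e^{CL}B^2(1+\tau_j)^{-2r\omega}$, where $2r\omega<1$. Split the sum $(\psi*D)_n$ at $\tau_j=\tau_n/2$. On the early part use $\psi_{nj}\le C(1+\tau_n)^{-1-\omega}$, and on the late part use the bounded total weight. This gives
$$D_n+(\psi*D)_n\le e^{CL}B^2(1+\tau_n)^{-2r\omega}\le e^{CL}B^2\nu^{2r/(2r+d)}.$$
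Now (5) and (19) prove the upper bound.

*Lower bound.* Take two actions, with uniform sampling and uniform transitions. Action 2 pays $1/2$. Divide $\mathcal S$ into $N^d$ cubes, where $N=\lceil n^{1/(2r+d)}\rceil$. Action 1 has a Bernoulli reward whose mean on each cube is $1/2$ plus or minus a rescaled smooth bump of height $cN^{-r}$.

Then $Q^*$ is the mean reward plus a constant, so $\|Q^*\|_{(r)}\le CH$. Two sign patterns that differ on one cube give data laws at Kullback–Leibler divergence at most $1/2$. The losses of any policy on that cube under the two patterns sum to at least $cN^{-r-d}$. Assouad's lemma [30] gives $\mathcal R\ge cN^{-r}$ for some pattern. ∎

### G. Proof of Theorem 3 and Corollary 1

*The star.* Let $s_0$ be the center of $\mathcal S$, and let $u=c_2^2h^2$ for a small constant $c_2$. Choose $s_1,s_2,s_3$ so that $\langle x(s_i),x(s_0)\rangle=1-u$ and their tangent directions at $x(s_0)$ form angles of $120^\circ$. Their mutual inner products are $1-3u+\frac32u^2$.

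Put $z_i=(s_i,1)$ and $\Phi=\frac13\sum_{i=1}^3k_{z_i}$. By Lemma 1(i),
$$\kappa_0:=\Phi(z_0)=1-a_Lc_2+O(c_2^2),$$
$$\kappa_1:=\Phi(z_1)=\|\Phi\|^2_{\mathcal H}=1-\tfrac2{\sqrt3}a_Lc_2+O(c_2^2).$$
So an update spread over the three outer states raises the center more than the outer states themselves. Fix $c_2$, and then $\gamma_0\in[3/4,1)$ and $\lambda>0$, all independent of $L$, such that
$$\kappa_0\ge\kappa_1\ge\tfrac34,\qquad\lambda\le\gamma\kappa_0-\kappa_1\le\tfrac14\quad\text{for }\gamma\ge\gamma_0 .$$

*The problem.* Let $\epsilon$ be a small constant, fixed below. Until then, $C$ does not depend on it.

- Action 1 pays $1/2$ and action 2 pays $1$.
- The next state is uniform on the ball $\mathcal N$ of radius $\epsilon^2h$ about $s_0$.
- With probability $\epsilon$, the sample $Z_t$ is uniform. Otherwise it has action 1, and its state is drawn from a tent density of radius $\epsilon^2h$ about a uniformly chosen one of $s_1,s_2,s_3$.

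The function $Q^*$ is as stated. Once $\epsilon$ is fixed, Assumption 1 holds for every $\Lambda\ge Ch^{-d-1}$, and hence whenever $1\le L\le c\log\Lambda$.

*Drift.* Consider (4) with $\zeta=\epsilon$. Let $\Sigma=\frac13\sum_{i=1}^3k_{z_i}\otimes k_{z_i}$. This operator is positive semidefinite on $\mathcal H$, and $\Sigma\Phi=\kappa_1\Phi$. By (6),
$$\Big\|\eta_t^{-1}E_t(Q_{t+1}-Q_t)-\big(\tfrac12+\gamma\max_aQ_t(s_0,a)\big)\Phi+\Sigma Q_t\Big\|_{\mathcal H}\le C\epsilon(1+\|Q_t\|_{\mathcal H}).$$

Write $Q_t=(M_t-1)\Phi+w_t$ with $w_t\perp\Phi$ in $\mathcal H$, and put $y_t=\|w_t\|_{\mathcal H}^2/M_t^2$. Then $M_0=1$ and $y_0=0$. Let $\iota=\lambda/8$, and call time $t$ *good* if $M_t\ge1/2$ and $y_t\le\iota^2$.

At a good time, $\|Q_{t+1}-Q_t\|_{\mathcal H}\le C\eta_tM_t$. Use $\max_aQ_t(s_0,a)\ge(M_t-1)\kappa_0-\iota M_t$, and write $\Delta$ for one-step increments. We get
$$E_t\Delta M\ge\eta_tM_t(\lambda-\iota-C\epsilon),\qquad E_t\Delta\|w\|^2_{\mathcal H}\le C\eta_t(\epsilon+\eta_t)M_t^2 .$$
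For $\epsilon$ small and $\eta_t\le\epsilon$, Taylor's formula shows that the increments of $\log M$ and $y$ have modulus at most $C\eta_t$, and that
$$E_t\Delta\log M\ge\lambda\eta_t/2,\qquad E_t\Delta y\le\eta_t(C\epsilon-\lambda y_t).$$
Put $c_3=\lambda\iota^2/8$, and fix $\epsilon$ with $C\epsilon\le c_3$. Then $E_t\Delta y\le-c_3\eta_t$ whenever $y_t\ge\iota^2/4$.

*Concentration.* Stop both processes at the first time that is not good, and let $\bar\eta=\max_{t<n}\eta_t$. By Azuma's inequality, their martingale parts change by at most $c_3(1+\tau_t-\tau_j)$ on every interval $[j,t]\subseteq[0,n]$, except with probability $4n^2e^{-c/\bar\eta}\le1/n$.

On this event, up to and including the stopping time,
$$\log M_t\ge\lambda\tau_t/4-c_3,\qquad y_t\le\iota^2/4+C\bar\eta+c_3<\iota^2 .$$
The second bound follows by summing increments since the last time at which $y\le\iota^2/4$. Hence every time $t\le n$ is good.

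*Conclusion.* For $s\in\mathcal N$, we have $\Phi(s,1)\ge1/2$ and $\Phi(s,2)=0$. So, when $\tau_t\ge C$,
$$Q_t(s,1)-Q_t(s,2)\ge\tfrac12(M_t-1)-2\iota M_t\ge e^{c\tau_t}+2 .$$
Recursion (4) always satisfies $1+\|Q_t\|_{\mathcal H}\le e^{2\tau_t}$. Lemma 4 therefore applies with $\varrho=2ne^{2\tau_n}$ and transfers the bound to the net.

After the first transition, all states are uniform on $\mathcal N$, and action 1 loses $1/2$ at each visit. Thus
$$\mathcal R(\hat\pi_t)\ge\tfrac12\gamma H(1-2/n)\ge H/4 .$$

For Corollary 1, the steps $\eta_t=n^{-1/2}$ satisfy the step conditions of Theorems 1 and 3 once $n$ is large, and $\tau_n=\sqrt n$. Stability follows from (19) and the convergence argument in Appendix D. Instability follows from Theorem 3. ∎
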